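# Learned Sheaf Diffusion: Exact Separation Power and the Role of Holonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheaf diffusion can separate the classes of a graph if the sheaf is built from the labels. A sheaf neural network does not have the labels: it must use one local rule to turn features into restriction maps on every input. We determine exactly what such rules can achieve. For every connected graph of diameter at least four, and every standard class of restriction maps, we compute the largest margin that can be guaranteed on all binary node classification tasks in the infinite time limit. Symmetric invertible sheaves, which have no holonomy, are as powerful as arbitrary sheaves, with margin between $1/4$ and $1/\sqrt8$. Orthogonal sheaves have positive margin exactly when the graph has no leaves. Their margin is $1/(2\sqrt n)$ on regular graphs and drops to zero without holonomy. Diagonal sheaves have margin zero, however large their stalks. We also show that the diffusion time needed to produce a given output is governed by the square of a matrix-valued transport cost. In particular, time $O(n^2)$ suffices to approximate every task, and this is optimal on every graph of bounded degree.

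## 1 Introduction

Bodnar et al. [1] explained heterophily and oversmoothing through a hierarchy of cellular sheaves. Symmetric scalar sheaves fail on balanced bipartite graphs, signed ones separate two classes, diagonal ones separate many, and orthogonal ones do so in fewer dimensions. This hierarchy motivated Neural Sheaf Diffusion, in which a network $\Phi$ predicts each restriction map from the features of two adjacent nodes.

There is a gap between that theory and that model. The theorems say that *for each labelled graph there is a sheaf*, and their proofs write the labels into the restriction maps. The model needs *one rule that works for every input*. If a label depends on distant features, no edge knows it, and the diffusion has to compute it. The known theorems do not say whether this is possible, which restriction maps allow it, or how long it takes.

**Contributions.** In Section 3, we compute the separation power of learned sheaves exactly for each class in the hierarchy (Theorem 3). The ordering differs sharply from the one suggested by label-dependent sheaves: symmetric sheaves are at the top and diagonal sheaves at the bottom. Two mechanisms let diffusion compute with distant features. One is the matrix-valued degree normalisation. The other is holonomy, which orthogonal sheaves cannot do without. Our constructions use stalks of polynomial dimension whenever the labels have branching programs of polynomial size. All matching impossibility results come from one explicit lookup task and hold for stalks of any dimension. In Section 4, we describe the outputs reachable in time $t$ by a semidefinite flow problem.

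## 2 Background

**Cellular Sheaves.** Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and degrees $d_v$. A sheaf $\mathcal F$ with stalks $\mathbb R^d$ has a $d\times d$ restriction map $\mathcal F_{v\trianglelefteq e}$ for each incidence. Its Laplacian $L$ is the matrix of the quadratic form
$$\sum_{e=\{u,v\}}\|\mathcal F_{v\trianglelefteq e}s_v-\mathcal F_{u\trianglelefteq e}s_u\|^2 .$$
The diagonal blocks of $L$ are $D_v=\sum_{e\ni v}\mathcal F_{v\trianglelefteq e}^\top\mathcal F_{v\trianglelefteq e}$. The normalised Laplacian is $\Delta=D^{-1/2}LD^{-1/2}$, using the pseudo-inverse if $D$ is singular [2]. Diffusion sends an initial condition $a$ to $e^{-t\Delta}a$. For $t=\infty$, this means the orthogonal projection onto $\ker\Delta$.

We consider the following classes, with $d$ unrestricted.

- $\mathcal H_{\rm gen}$: all sheaves.
- $\mathcal H_{\rm inv}$: invertible restriction maps.
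- $\mathcal H_{\rm sym}$: invertible maps with $\mathcal F_{v\trianglelefteq e}=\mathcal F_{u\trianglelefteq e}$.
- $\mathcal H_{\rm orth}$: orthogonal maps, also called $O(d)$-bundles.
- $\mathcal H_{\rm flat}$: $O(d)$-bundles with no holonomy. This means that the transports $\mathcal F_{u\trianglelefteq e}^\top\mathcal F_{v\trianglelefteq e}$ compose to the identity around every cycle.
- $\mathcal H_{\rm diag}$: diagonal maps.

**Sheaf Learners.** We study linear diffusion on a sheaf predicted from the input, followed by a linear classifier shared by all nodes. This is the model of the synthetic experiments in [1].

**Definition 1.** A *task* on $G$ consists of pairwise disjoint finite sets $\Sigma_v$ of possible feature vectors and a labelling $y:\mathcal X\to\{\pm1\}^V$, where $\mathcal X=\prod_v\Sigma_v$. A *learner* consists of a matrix-valued function $\Phi$, an encoder $\psi$ with $\|\psi\|\le1$, and a unit vector $w\in\mathbb R^d$. On input $x\in\mathcal X$, it computes
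$$\mathcal F_{v\trianglelefteq\{v,u\}}=\Phi(x_v,x_u),\qquad a_v=\psi(x_v),\qquad f_v(x)=\langle w,(e^{-t\Delta}a)_v\rangle .$$
Its *margin* at time $t$ is $\sup_{\theta\in\mathbb R}\min_{x,v}\,y_v(x)(f_v(x)-\theta)$. A learner belongs to a class if all the sheaves it produces do.

Disjointness says that features identify their node, as with positional encodings or the hypothesis of [1, Proposition 18]. The sets are finite, so $\Phi$ and $\psi$ can be interpolated by MLPs. The norm bounds fix the scale of the margin. Several feature channels are also covered, since they amount to tensoring the restriction maps with an identity matrix, which preserves every class.

## 3 The Separation Power of Learned Sheaves

**Definition 2.** The *learned separation power* $\mu(\mathcal H,G)$ is the infimum, over tasks on $G$, of the supremum, over learners in $\mathcal H$, of the margin at $t=\infty$.

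The answer involves two graph invariants. For edge weights $c_e\ge0$, write $c_v=\sum_{e\ni v}c_e$, and set
$$\kappa(G)=\max_{\sum_ec_e=n}\ \frac1{4n}\sum_v\sqrt{c_v},\qquad\qquad \omega(G)=\frac{\sum_v\sqrt{d_v}}{2\,\big(\sum_vd_v\big)\,\big(\sum_v1/d_v\big)^{1/2}} .$$
Letting each node put weight one on an incident edge gives $\kappa\ge1/4$. Cauchy–Schwarz gives $\kappa\le1/\sqrt8$ and $\omega\le1/(2\sqrt n)$, with equality in both on regular graphs.

**Theorem 3.** *For every connected graph $G$ of diameter at least four,*
$$\mu(\mathcal H_{\rm sym},G)=\mu(\mathcal H_{\rm inv},G)=\mu(\mathcal H_{\rm gen},G)=\kappa(G),$$
$$\mu(\mathcal H_{\rm orth},G)=\begin{cases}\omega(G)&\text{if $G$ has no leaf,}\\ 0&\text{if $G$ has a leaf,}\end{cases}$$
$$\mu(\mathcal H_{\rm flat},G)=\mu(\mathcal H_{\rm diag},G)=0 .$$

We assume diameter at least four for the rest of this section and derive the theorem from five propositions, proved in Appendix A. The positive results start from a linear description of the task, a variant of a span program [3].

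**Definition 4.** A *presentation of size $m$* consists of subspaces $Z_v(\xi)\subseteq\mathbb R^m$, for $v\in V$ and $\xi\in\Sigma_v$, and linear forms $\lambda_0$ and $(\lambda_v)_{v\in V}$. For every input $x$, the space $\bigcap_vZ_v(x_v)$ must be spanned by one vector $\zeta^x$, with $\lambda_0(\zeta^x)=1$ and $\lambda_v(\zeta^x)=y_v(x)$.

Every task has a presentation: take $Z_v(\xi)$ to be the vectors in $\mathbb R^{\mathcal X}$ supported on inputs with $x_v=\xi$. If the labels have deterministic branching programs with $m$ arcs in total, there is one of size $m$ (Lemma 14).

The negative results use the following task.

**Definition 5.** Fix non-adjacent nodes $\ell,q$ and an integer $N$. In the *lookup task*, node $\ell$ holds a table $\mathsf T\in\{\pm1\}^{V\times[N]}$, and node $q$ holds a key $(i,b)\in[N]\times\{\pm1\}^V$. All other features are constant. The labels are $y_v=b_v\mathsf T_{v,i}$.

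Reading the key and then the table gives a presentation of size at most $6nN$.

**Symmetric invertible.** The global sections of these sheaves are the constant signals. The normalisation nevertheless makes the limit of diffusion equal to
$$X_v(\infty)=D_v^{1/2}\Big(\sum_uD_u\Big)^{-1}\sum_uD_u^{1/2}a_u .\tag{1}$$
Thus diffusion inverts a matrix to which every edge contributes. This is enough to solve the linear system of a presentation.

**Proposition 6.** *If a task has a presentation of size $m$, there are learners in $\mathcal H_{\rm sym}$ with $d\le m+|E|+n+2$ whose outputs at $t=\infty$ are arbitrarily close to $\kappa(G)\,y$.*

**General.** Dropping symmetry and invertibility does not improve this margin.

**Proposition 7.** *If $\operatorname{dist}(\ell,q)\ge4$, every learner has margin at most $\kappa(G)$ on the lookup task at $t=\infty$.*

**Orthogonal.** Here $D_v=d_vI$, so the previous mechanism is unavailable. The features can instead select which vectors are fixed by the holonomy.

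**Proposition 8.** *Suppose $G$ has no leaf. If a task has a presentation of size $m$, there are learners in $\mathcal H_{\rm orth}$ with $d=(n+1)(m+n+1)$ whose outputs at $t=\infty$ are arbitrarily close to $\omega(G)\,y$.*

**Proposition 9.** *Let $\ell$ be a leaf of some spanning tree. On the lookup task, every learner in $\mathcal H_{\rm orth}$ has margin at most $\omega(G)+O(N^{-1/2})$ at $t=\infty$. If $\ell$ is a leaf of $G$, or the learner is in $\mathcal H_{\rm flat}$, the margin is $O(N^{-1/2})$ at every $t\in[0,\infty]$. The constants depend only on $G$.*

**Diagonal.** A diagonal sheaf runs many scalar diffusions side by side, and no number of them suffices.

**Proposition 10.** *On the lookup task, every learner in $\mathcal H_{\rm diag}$ has margin $O(N^{-1/2})$ at every $t\in[0,\infty]$. The constant depends only on $G$.*

To obtain Theorem 3, take $\ell,q$ at maximum distance and let $N\to\infty$. The node $\ell$ is then a leaf of a breadth-first tree rooted at $q$, so all five propositions apply. For the orthogonal case on a graph with a leaf, take $\ell$ to be that leaf instead.

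> **Summary:** One local rule can make linear diffusion solve any task on all of its inputs. Learned matrix weights achieve a constant margin without holonomy. Orthogonal maps need holonomy and lose a factor of order at least $\sqrt n$. Diagonal maps guarantee no margin.

## 4 The Time Needed by Learned Sheaves

Section 3 gives no bound on the diffusion time. We now obtain one for $\mathcal H_{\rm gen}$ on an arbitrary connected graph. For $f:\mathcal X\to\mathbb R^V$, regard each $f_v$ as a vector in $\mathbb R^{\mathcal X}$.

**Definition 11.** A *flow of radius $r$* for $f$ assigns a positive semidefinite matrix $Z_{uv}\in\mathbb R^{\mathcal X\times\mathcal X}$ to each oriented edge $u\to v$. For each $v$, the matrix
$$\mathbf 1\mathbf 1^\top+\sum_uZ_{uv}-\sum_uZ_{vu}-f_vf_v^\top\tag{2}$$
must be positive semidefinite on every set of inputs that agree within distance $r$ of $v$. The cost of the flow is $\max_x\frac1n\sum_{u\to v}Z_{uv}(x,x)$. We write $W_r(f)$ for the least cost, or $\infty$ if there is no flow.

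For a single input, this is ordinary transport of mass from a unit supply at each node to the demands $f_v^2$. The off-diagonal entries express that a node must treat alike the inputs it cannot tell apart.

**Theorem 12.**

1. *If $f$ is the output of a learner at time $t$, then $W_1(f)\le\sqrt t$.*
2. *For every $f$ and $t\ge1$, there is a learner whose output $g$ satisfies*
$$\frac1n\sum_v\Big(g_v(x)-\tfrac14f_v(x)\Big)^2\le\frac{W_0(f)+1}{\sqrt t}$$
*for every input $x$ and at every time in $[t,\infty]$.*
3. $W_1(f)\le W_0(f)\le W_1(f)+4d_{\max}(W_1(f)+1)$.

On graphs of bounded degree, the outputs reachable in time $t$ are therefore those of cost $O(\sqrt t)$, up to a factor four in scale and a small mean squared error. Part 2 also shows that the output survives all further diffusion.

Let $t^*(y)$ be the infimum of the times at which some learner has mean squared error at most $1/64$ from $y/4$ on every input. Let $\operatorname{tour}_r(v,S)$ be the length of a shortest walk from $v$ that passes within distance $r$ of every node of $S$.

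**Corollary 13.** *Every task has $t^*(y)=O(n^2)$. If each node holds a bit $x_u=\pm1$ and $y_v=\prod_{u\in S_v}x_u$, then*
$$\Big(\tfrac1{64}\min_v\operatorname{tour}_1(v,S_v)\Big)^2\ \le\ t^*(y)\ \le\ 64^2\Big(1+\frac2n\sum_v\operatorname{tour}_0(v,S_v)\Big)^2 .$$

Since $\operatorname{tour}_1(v,V)\ge n/(d_{\max}+1)-1$, the order $n^2$ is optimal on every graph of bounded degree. If each node has to copy one distant bit, time $O(\operatorname{diam}(G)^2)$ suffices, even when all the bits must cross one edge.

> **Summary:** Diffusion time is the square of a transport cost. With wide enough stalks, copying is limited by distance, and bottlenecks add no delay.

## 5 Related Work, Discussion, and Conclusion

**Expressive Power of Sheaves.** Sheaf Laplacians and sheaf networks originate in [2, 4]. The separation theorems of [1] have been extended to higher-order complexes [5] and to nonlinear equilibria [6], again with sheaves built from the labels. Proposition 18 of [1] lets $\Phi$ reproduce a given sheaf on one input. It does not apply when an edge sees the same features on two inputs that require different labels. Bundle Neural Networks [7] have a universality theorem that combines flat bundles with further trainable layers. Theorem 3 isolates the contribution of the diffusion.

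**Holonomy and Over-squashing.** Whether learned maps and their holonomy are needed has been studied experimentally [8, 9]. Theorem 3 gives an exact worst-case answer for linear diffusion. Long-range propagation has mainly been analysed through Jacobian bounds, for graphs [10] and for sheaves [11, 12]. Theorem 12 gives upper and lower bounds for a specified output, optimised over all learners. The lookup task is similar in spirit to the benchmark of [13].

**Origins of the Techniques.** Bounding margins through factorisations, and the use of index problems and VC dimension, come from communication complexity [14, 15]. The treatment of bridges in Proposition 8 uses the barbell circuits of signed graphs [16]. Theorem 12 adapts ideas from quantum algorithms. Its first part uses Szegedy's walk [17] and Carne's Chebyshev expansion [18], combined as in [19]. The Gram matrix conditions and its second part follow the approach of the adversary bound for state conversion [20, 21].

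**Limitations.** The sheaf is fixed after it is predicted, and the diffusion and classifier are linear. The negative results do not cover nonlinear networks that predict a new sheaf at each layer. The positive results use node identifiers and stalks far wider than those used in practice, and Proposition 6 uses ill-conditioned maps. We do not show that training finds these learners.

**Conclusion.** Sheaf diffusion remains universal when the sheaf has to be predicted locally from features. Which restriction maps retain this power, and with what margin, is determined exactly by Theorem 3.

## A Proofs for the Separation Power

Throughout the appendices, fix an edge $e(v)\ni v$ for each node $v$. We identify linear forms with vectors.

### A.1 Constructions

**Lemma 14.** *Deterministic branching programs for the labels, with $m$ arcs in total, give a presentation of size $m$.*

*Proof.* Each program is an acyclic graph with one source. Each non-final state reads one feature $x_v$, and its outgoing arcs partition $\Sigma_v$. Chain the programs by merging the final states of each into the source of the next.

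Let $Z_v(\xi)$ consist of the real functions on arcs that are conserved at all internal states and vanish on arcs that read $x_v$ and exclude $\xi$. On input $x$, each non-final state has exactly one allowed outgoing arc. Induction in topological order shows that $\bigcap_vZ_v(x_v)$ is spanned by the indicator of the computation path. Let $\lambda_0$ be the flow out of the source. Let $\lambda_v$ be the sum over the last arcs of the program for $v$, signed by their outputs. ∎

**Lemma 15.** *Let $R$ be injective and $U=R(R^\top R)^{-1/2}$. Suppose $\sigma>0$ and both $\|Rp-\sigma p'\|$ and $\|R^\top p'-\sigma p\|$ are at most $\epsilon\sigma$. Then $\|Up-p'\|\le3\epsilon$.*

*Proof.* The symmetric map $H(p',p)=(Rp,R^\top p')$ has $\operatorname{sign}(H)(p',p)=(Up,U^\top p')$, by the singular value decomposition. For every real $\lambda$, we have $|\operatorname{sign}\lambda-1|\le2|\lambda-\sigma|/\sigma$. Hence
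$$\|Up-p'\|\le\tfrac2\sigma\|(H-\sigma)(p',p)\|\le2\sqrt2\,\epsilon.\qquad∎$$

**Proof of Proposition 6.** Let $c$ attain $\kappa(G)$. Take $\varepsilon$ small, $A=\varepsilon^{-3}$ and $M\ge\varepsilon^{-4}$. Implied constants depend only on $G$ and the presentation.

Since the diameter is at least four, each edge has a node at distance at least two from both its ends. So for each edge there is another edge with no common endpoint. Fix one such disjoint pair $e_1,e_2$.

*The sheaf.* The stalk has coordinates $\zeta\in\mathbb R^m$, one coordinate $\alpha_e$ per edge, one coordinate $\tau_v$ per non-leaf node, and two more, $\tau_0$ and $\tau_*$. We place linear forms, called rows, on the edges.

1. On each edge $e$, place $\rho_e=\sqrt{c_e}\,\lambda_0(\zeta)+A\alpha_e$.
2. On $e(v)$, place $\rho_v=\lambda_v(\zeta)+A(\tau_v+\varepsilon\tau_0)$ if $v$ is not a leaf, and $\rho_v=\lambda_v(\zeta)+A\varepsilon^2\tau_0$ if it is.
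3. Place the following *penalty rows*, each multiplied by $M$:
   - a basis of the forms in $\zeta$ vanishing on $Z_v(x_v)$, on $e(v)$;
   - $\alpha_e$, on an edge disjoint from $e$;
   - $\tau_v$, on an edge at $v$ other than $e(v)$;
   - $\tau_*$ on $e_1$, and $\tau_*+\varepsilon\tau_0$ on $e_2$.
4. On each edge, place every coordinate multiplied by $1/M$.

Both restriction maps of $e$ are $(\sum_\rho\rho\rho^\top)^{1/2}$, summed over the rows on $e$. They are invertible by step 4 and depend only on the features at the ends of $e$.

Let $R_v$ be the matrix of all rows on edges at $v$. Then $D_v=R_v^\top R_v$, and $U_v=R_vD_v^{-1/2}$ is an isometry. With $S=\sum_uD_u$, equation (1) gives
$$f_v=\sum_u\big\langle U_vw,\ R_vS^{-1}R_u^\top\,U_ua_u\big\rangle,\qquad\|R_vS^{-1}R_u^\top\|\le1 .\tag{3}$$
Write $\hat\alpha_e,\hat\tau_0,\dots$ for the coordinate vectors of the stalk, and $[\rho]$ for the unit vector indexing the row $\rho$. Choose
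$$w=\hat\tau_0,\qquad a_v=\sum_{e\ni v}\sqrt{c_e/c_v}\;\hat\alpha_e,$$
with $a_v=0$ if $c_v=0$.

*The encoder.* For $e\ni v$, the penalty on $\alpha_e$ is not a row of $R_v$. So $R_v\hat\alpha_e=A[\rho_e]+O(1/M)$ and $R_v^\top[\rho_e]=A\hat\alpha_e+O(1)$. Lemma 15 gives $U_v\hat\alpha_e=[\rho_e]+O(\varepsilon)$.

*The classifier.* We claim that $U_vw=[\rho_v]+O(\varepsilon)$. Set
$$p=\hat\tau_0-\varepsilon\sum_u\hat\tau_u-\varepsilon\,\mathbf 1_{v\in e_2}\,\hat\tau_*,$$
where the sum runs over non-leaves $u\ne v$ with $v\in e(u)$. The rows $\rho_u$ for these $u$ vanish on $p$.

Every penalty row of $R_v$ also vanishes on $p$. Indeed, $p$ has no $\tau_v$ component. If the penalty on $\tau_u$, $u\ne v$, lies on an edge at $v$, then that edge is $\{u,v\}\ne e(u)$, so $u$ is absent from the sum. The two penalties involving $\tau_*$ vanish because $e_1,e_2$ are disjoint.

If $v$ is not a leaf, take $\sigma=A\varepsilon$ and $p'=[\rho_v]-(A/M)[M\tau_v]$. Then
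$$R_vp=\sigma[\rho_v]+O(A\varepsilon^2),\qquad R_v^\top p'=\sigma\hat\tau_0+O(1).$$
If $v$ is a leaf, its neighbour is not. Take $\sigma=A\varepsilon^2$ and $p'=[\rho_v]$. Then
$$R_vp=\sigma[\rho_v]+O(1/M),\qquad R_v^\top p'=\sigma\hat\tau_0+O(1).$$
In both cases $p=w+O(\varepsilon)$ and $p'=[\rho_v]+O(\varepsilon)$, and Lemma 15 applies with $\epsilon=O(\varepsilon)$. This proves the claim.

*The limit.* Substituting in (3), uniformly in $M$,
$$f_v=\sum_u\sum_{e\ni u}\sqrt{c_e/c_u}\;\rho_v^\top S^{-1}\rho_e+O(\varepsilon).$$
Fix $\varepsilon$ and write $S=M^2Q+S_0+O(M^{-2})$, where $Q$ comes from the penalties and $S_0$ from steps 1 and 2. The penalties force all auxiliary coordinates to vanish and $\zeta\in\bigcap_vZ_v(x_v)$. So $\ker Q$ is spanned by $s=(\zeta^x,0)$.

We have $\rho_e(s)=\sqrt{c_e}$ and $\rho_v(s)=y_v(x)$. Each row is counted at two nodes, so $s^\top S_0s=2(n+n)=4n$. By the Schur complement formula, $S^{-1}\to ss^\top/(4n)$ as $M\to\infty$. For large $M$, and all of the finitely many inputs,
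$$f_v(x)=y_v(x)\,\frac{\sum_u\sqrt{c_u}}{4n}+O(\varepsilon)=\kappa(G)\,y_v(x)+O(\varepsilon).\qquad∎$$

**Proof of Proposition 8.** Put $h=\sum_v1/d_v$ and $C=\mathbb R\oplus\mathbb R^V\oplus\mathbb R^m$. Define the injection
$$\iota(\zeta)=\Big(\lambda_0(\zeta),\ \big(\lambda_v(\zeta)/\sqrt{hd_v}\big)_v,\ \varepsilon\zeta\Big)\in C .$$
Let $Q_v$ be the orthogonal projection onto $\iota(Z_v(x_v))^\perp$. Then $\bigcap_v\ker Q_v$ is spanned by $s^*=\iota(\zeta^x)$, and $\|s^*\|^2=2+O(\varepsilon^2)$.

*Signs.* For each $v$, choose $\sigma_v:E\to\{\pm1\}$ with the following property.

(∗) If a vector-valued function $\varphi$ on $V$ satisfies $\varphi_{u'}=\sigma_v(e)\varphi_u$ on every edge $e=\{u,u'\}\ne e(v)$, then it also satisfies this on $e(v)$.

If $e(v)$ is not a bridge, take $\sigma_v\equiv1$, which forces $\varphi$ to be constant. If it is a bridge, both sides contain a cycle because $G$ has no leaf. Put $-1$ on one cycle edge on each side and $+1$ elsewhere, which forces $\varphi=0$.

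*The bundle.* The stalk is $C\oplus\bigoplus_vC_v$, with each $C_v$ a copy of $C$. Let $K_v$ be the skew-symmetric map that acts as $Q_v:C\to C_v$, as $-Q_v:C_v\to C$, and as zero on the other summands. Let $J_e$ act as the identity on $C$ and as $\sigma_v(e)$ on $C_v$.

Orient the edges arbitrarily. Give $e$ the restriction map $I$ at its head, and
$$J_e\exp\Big(\eta\sum_{v:\,e(v)=e}K_v\Big)$$
at its tail. These maps are orthogonal and depend only on the features at the ends of $e$. The constant signal $(s^*,0)$ is a global section for every $\eta$.

Consider any global section of norm at most one, with components $s_u\in C$ and $\varphi^v_u\in C_v$ at node $u$. Along an edge $u\to u'$, we have $s_{u'}=s_u+O(\eta)$. The difference $\varphi^v_{u'}-\sigma_v(e)\varphi^v_u$ is zero for $e\ne e(v)$, and hence also for $e=e(v)$ by (∗). On $e(v)$, it equals $\pm\eta Q_vs_u+O(\eta^2)$. Thus $Q_vs_u=O(\eta)$. In any limit of sections as $\eta\to0$, the $C$-component is therefore a constant multiple of $s^*$.

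*The limit.* Let $X^*=(\sqrt{d_u}\,(s^*,0))_u$. Take any limit point, as $\eta\to0$, of the projections onto $\ker\Delta$. Its range contains $X^*$ and is contained in the sum of $\mathbb RX^*$ and the signals with zero $C$-component. So on signals supported in $C$, the projections converge to the projection onto $X^*$.

Let every $a_u$ be the first coordinate vector of $C$. At node $v$, read the $v$-th coordinate of $\mathbb R^V\subset C$. As $\eta\to0$, the output tends to
$$\frac{y_v(x)}{\sqrt h}\cdot\frac{\sum_u\sqrt{d_u}}{(2+O(\varepsilon^2))\sum_ud_u}=\omega(G)\,y_v(x)+O(\varepsilon^2).$$
A fixed orthogonal change of basis in each node stalk makes the classifier the same at all nodes and keeps the maps orthogonal. ∎

### A.2 Upper Bounds

Draw the input of the lookup task uniformly at random. We use two facts.

**(L1)** Given $x_\ell$ alone, or $x_q$ alone, the vector $y$ is uniform on $\{\pm1\}^V$. In particular, margin $\gamma$ implies $\gamma\le\mathbb E[y_vf_v]$ for every $v$.

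**(L2)** Let $\chi$ be $y_v$, or $y_uy_v$ with $u\ne v$. For vector-valued functions $g,g'$ of norm at most one,
$$\big|\mathbb E\big[\chi\,\langle g(x_\ell),g'(x_q)\rangle\big]\big|\le N^{-1/2}.$$

The first is immediate. For the second, fix $b$. Then $\chi=\epsilon_i$, where $\epsilon_1,\dots,\epsilon_N$ are independent uniform signs determined by the table. The bound follows from $\mathbb E\|\frac1N\sum_i\epsilon_ig'(i,b)\|^2\le1/N$.

**Proof of Proposition 7.** Suppose the margin is $\gamma>0$. Let $B_{ve}=\mathcal F_{v\trianglelefteq e}D_v^{-1/2}$. This depends only on features within distance one of $v$, and $\sum_{e\ni v}B_{ve}^\top B_{ve}$ is the projection onto the range of $D_v$.

Let $X$ be the limit of the diffusion. For $e=\{u,v\}$, put $s_e=B_{ve}X_v=B_{ue}X_u$. Split $X_v=X'_v+X''_v$, where $X'_v=\sum_{e\ni v}B_{ve}^\top s_e$ and $X''_v\in\ker D_v$. Diffusion does not change the component in $\ker D_v$, so $X''_v$ is the projection of $a_v$ onto $\ker D_v$. By (L1), it is uncorrelated with $y_v$.

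Since $X'\in\ker\Delta$, we have $\langle a,X'\rangle=\langle X,X'\rangle=\|X'\|^2$. That is,
$$2\sum_e\|s_e\|^2=\sum_v\sum_{e\ni v}\langle B_{ve}a_v,s_e\rangle .\tag{4}$$

Let $\mathbb E_e$ denote expectation conditional on the features within distance one of an end of $e$. These nodes are pairwise within distance three, so they do not include both $\ell$ and $q$. Define
$$A_e=\mathbb E\|\mathbb E_e[s_e]\|^2,\qquad A_{e,v}=\mathbb E\|\mathbb E_e[y_vs_e]\|^2 .$$
By (L1), the functions $1,y_u,y_v$ are conditionally orthonormal. Bessel's inequality gives $\mathbb E\|s_e\|^2\ge A_e+A_{e,u}+A_{e,v}$. Cauchy–Schwarz gives
$$\gamma\le\mathbb E[y_vf_v]=\sum_{e\ni v}\mathbb E\big\langle B_{ve}w,\mathbb E_e[y_vs_e]\big\rangle\le\Big(\sum_{e\ni v}A_{e,v}\Big)^{1/2},$$
and likewise $\sum_{e\ni v}\mathbb E\langle B_{ve}a_v,s_e\rangle\le(\sum_{e\ni v}A_e)^{1/2}$.

Put $\lambda=\frac1n\sum_eA_e$. Taking expectations in (4) and using the definition of $\kappa$,
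$$2n\lambda+2n\gamma^2\le\sum_v\Big(\sum_{e\ni v}A_e\Big)^{1/2}\le4n\kappa\sqrt\lambda .$$
Hence $\gamma^2\le2\kappa\sqrt\lambda-\lambda\le\kappa^2$. ∎

**Proof of Proposition 9.** Let $o$ be the neighbour of $\ell$ in the spanning tree. Since $o\neq q$, its feature is constant. Let $P_v$ be the transport from $v$ to $o$ along the tree. Then $P_\ell$ and $a_\ell$ depend only on $x_\ell$. For $v\ne\ell$, both $P_v$ and $a_v$ depend only on $x_q$.

The harmonic signals are $(\sqrt{d_v}P_v^\top s)_v$, where $s$ is fixed by the holonomy at $o$. Let $\Pi$ be the projection onto these vectors $s$, and put
$$Y=\sum_v\frac{y_v}{\sqrt{d_v}}P_vw,\qquad Y'=\sum_u\sqrt{d_u}\,P_ua_u,\qquad h=\sum_v\frac1{d_v}.$$
At $t=\infty$, we have $f_v=\sqrt{d_v}\langle P_vw,\Pi Y'\rangle/\sum_ud_u$. Since $2\Pi-I$ is orthogonal, a margin $\gamma$ satisfies
$$\gamma h\sum_ud_u\le\mathbb E\langle Y,\Pi Y'\rangle\le\tfrac12\mathbb E\langle Y,Y'\rangle+\tfrac12\mathbb E\big[\|Y\|\,\|Y'\|\big].$$
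Expand the inner products and apply (L1) and (L2) term by term. This gives $\mathbb E\langle Y,Y'\rangle=O(N^{-1/2})$ and $\mathbb E\|Y\|^2=h+O(N^{-1/2})$. Also $\|Y'\|\le\sum_u\sqrt{d_u}$. Therefore $\gamma\le\omega(G)+O(N^{-1/2})$.

For the second statement, conjugate $\Delta$ by $\bigoplus_vP_v$. The resulting Laplacian $\Delta'$ has identity transport on all tree edges. If the bundle is flat, it has identity transport on all edges. If $\ell$ is a leaf of $G$, the remaining edges avoid $\ell$. In both cases $\Delta'$ does not depend on $x_\ell$. At any time,
$$f_o=\sum_u\big\langle(e^{-t\Delta'})_{uo}\,w,\ P_ua_u\big\rangle .$$
By (L1), the terms with $u\ne\ell$ are uncorrelated with $y_o$. By (L2), the remaining term has correlation at most $N^{-1/2}$. ∎

**Proof of Proposition 10.** We use two standard results.

- A family of functions $\beta\mapsto k(\alpha,\beta)$ has finite pseudo-dimension if the graph of $k$ is definable in $(\mathbb R,+,\times,<,\exp)$ [22, 23].
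- Suppose a family with values in $[-1,1]$ has finite pseudo-dimension. Then for all points $\beta_i$, reals $c_i$ and independent uniform signs $\epsilon_i$,
$$\mathbb E\sup_\alpha\Big|\sum_i\epsilon_ic_i\,k(\alpha,\beta_i)\Big|^2\le K^2\sum_ic_i^2,\tag{5}$$
where $K$ depends only on the pseudo-dimension. This is the chaining bound combined with the uniform entropy bound for VC classes [24, Section 2.2 and Theorem 2.6.7].

For a sheaf with $d=1$, let $\alpha$ list the restriction maps on the edges at $\ell$, together with $t$. Let $\beta$ list the other restriction maps. The entry $k_{vu}(\alpha,\beta)=(e^{-t\Delta})_{vu}$ lies in $[-1,1]$. It is definable through the spectral decomposition, including at $t=\infty$. So (5) holds with $K$ depending only on $G$.

A diagonal learner has output
$$f_v=\sum_u\sum_{j=1}^dw_j\,k_{vu}\big(\alpha^j(x_\ell),\beta^j(x_q)\big)\,a_{u,j}.$$
Fix $b$, so that $y_v=\epsilon_i$ as in (L2). We claim that for each $u$ and $j$,
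$$\big|\mathbb E[y_v\,k_{vu}(\alpha^j,\beta^j)\,a_{u,j}]\big|\le KN^{-1/2}\big(\mathbb E\,a_{u,j}^2\big)^{1/2}.$$
If $u\ne\ell$, then $a_{u,j}$ depends only on $i$, and we apply (5) with $c_i=a_{u,j}(i)/N$. If $u=\ell$, it depends only on the table, and we apply Cauchy–Schwarz and (5) with $c_i=1/N$.

Finally, $\sum_j|w_j|(\mathbb E\,a_{u,j}^2)^{1/2}\le1$. Summing over $u$ and averaging over $b$ gives $\mathbb E[y_vf_v]\le KnN^{-1/2}$. ∎

## B Proofs for the Diffusion Time

For vectors $z^x$ indexed by inputs, write $\operatorname{Gram}(z)$ for the matrix $(\langle z^x,z^{x'}\rangle)_{x,x'}$.

**Proof of Theorem 12, part 1.** Let $B_v=(B_{ve})_{e\ni v}$, as in Proposition 7. It is a partial isometry, so $J_v=(B_v,\ I-B_v^\top B_v)$ is an isometry. Its target has one copy of $\mathbb R^d$ for each edge at $v$ and one private copy. Put $J=\bigoplus_vJ_v$. Let $S$ swap the two copies belonging to each edge and fix the private ones. Then $J^\top SJ=I-\Delta$.

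The orthogonal map $U=(2JJ^\top-I)S$ satisfies $(U+U^{-1})J=2J(I-\Delta)$ and $J^\top UJ=I-\Delta$. Hence $J^\top U^kJ=T_k(I-\Delta)$, where $T_k$ is the Chebyshev polynomial.

Fix $k$ and set $\phi_j=U^jJa$. Let $f^{(k)}_v=\langle J_vw,\phi_k(v)\rangle$, which is the output obtained with $T_k(I-\Delta)$ in place of $e^{-t\Delta}$. Define
$$Z_{vu}=\sum_{j<k}\operatorname{Gram}\big(\phi_j(v,\{v,u\})\big),$$
where $\phi_j(v,e)$ is the component in the copy of $e$ at $v$.

Restrict to a set of inputs that agree within distance one of $v$. There $J_v$ and $a_v$ are constant, so the reflection $2J_vJ_v^\top-I$ preserves the Gram matrix at $v$. The swap exchanges outgoing components for incoming ones. Telescoping gives
$$f_v^{(k)}f_v^{(k)\top}\preceq\operatorname{Gram}(\phi_k(v))=\|a_v\|^2\,\mathbf 1\mathbf 1^\top+\sum_u(Z_{uv}-Z_{vu}).$$
So $Z$ is a flow of radius one for $f^{(k)}$. Its cost is at most $k$, since $\|\phi_j\|^2\le n$.

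Let $N_t$ be the continuous-time simple random walk on $\mathbb Z$ with rate one. The identity $\mathbb E\cos(N_t\vartheta)=e^{-t(1-\cos\vartheta)}$ gives $e^{-t\Delta}=\mathbb E\,T_{|N_t|}(I-\Delta)$. Average the flows over $k=|N_t|$. Since $(\mathbb Eg)(\mathbb Eg)^\top\preceq\mathbb E[gg^\top]$ for any random vector $g$, the average is a flow for $f$. Its cost is at most $\mathbb E|N_t|\le\sqrt t$. ∎

**Proof of Theorem 12, part 2.** Assume $W=W_0(f)$ is finite. An optimal flow exists by compactness. Write it as $Z_{uv}=\operatorname{Gram}(z_{uv})$, and let $z_{\rm in},z_{\rm out}$ collect the incoming and outgoing vectors at a node $v$.

By (2), for each value of $x_v$ there is a linear contraction sending $(1,z_{\rm in}^x)$ to $(f_v(x),z_{\rm out}^x)$ for all inputs with that value. Append output coordinates to make it an isometry $O_v$. Then
$$O_v(1,z_{\rm in}^x)=(b_v^x,z_{\rm out}^x),$$
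where the first coordinate of $b_v^x$ is $f_v(x)$. Summing squared norms over $v$ gives $\sum_v\|b_v^x\|^2=n$.

*The sheaf.* Put $\eta=t^{-1/4}$ and
$$\Gamma_v=\{(\alpha,\beta,\eta\zeta_{\rm in},\eta\zeta_{\rm out}):\ O_v(\alpha,\zeta_{\rm in})=(\beta,\zeta_{\rm out})\},$$
with the induced Euclidean norm. The stalk of $e=\{u,v\}$ has one slot for each of the directions $u\to v$ and $v\to u$. The stalk of $e(v)$ also has a slot for the pair $(\alpha,\beta)$ of $v$. The stalk of $v$ is the direct sum of $\Gamma_v$ and a free copy of the $(\alpha,\beta)$-slot of each $u\ne v$ with $v\in e(u)$.

The restriction maps send each coordinate to its slot. They depend only on $x_v$, and $D_v=I$. Thus $\Delta=\delta^\top\delta$, where $\delta$ takes the difference of the two restrictions on each edge.

*The diffusion.* Work in the space containing one copy of each edge stalk for each of its ends. Write its vectors as (own pair; neighbour's copy; incoming, outgoing). Let $\Pi$ be the projection onto the sum of the node stalks. Define
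$$a=\Pi\big((1,0);\,0;\,0,0\big),\qquad s=\big((1,b);\,(1,b);\,\eta z_{\rm in},\eta z_{\rm out}\big),\qquad \nu=\big((1,-b);\,0;\,z_{\rm in}/\eta,-z_{\rm out}/\eta\big).$$
Each $a_v$ depends only on $x_v$ and has norm at most one. The vector $s$ is a global section. Also $\Pi\nu=0$, because each $O_v$ preserves inner products. Subtracting $s/4+\Pi\nu/2$ from $a$ gives
$$a-\frac s4=\Pi\Big(\frac{(1,b)}4;\,-\frac{(1,b)}4;\,-\frac{z_{\rm in}}{2\eta},\frac{z_{\rm out}}{2\eta}\Big)-\frac\eta4\,\Pi(0;\,0;\,z_{\rm in},z_{\rm out}).$$
In the first term, the vector inside $\Pi$ takes opposite values at the two ends of each edge. So this term is $\delta^\top\varphi$ for some $\varphi$ with $\|\varphi\|^2\le n/8+nW/(4\eta^2)$. The second term has squared norm at most $\eta^2nW/8$.

For $t'\in[t,\infty]$, we have $\|e^{-t'\Delta}\delta^\top\|^2\le\sup_{\lambda\ge0}\lambda e^{-2t\lambda}\le1/(4t)$. Therefore
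$$\frac1n\Big\|e^{-t'\Delta}a-\frac s4\Big\|^2\le\frac1{16t}+\frac W{8\eta^2t}+\frac{\eta^2W}4\le\frac{W+1}{\sqrt t}.$$

*The classifier.* The first coordinate of $\beta$ is a linear form of norm at most one on the stalk of $v$, and its value on $s$ is $f_v(x)$. Pad all stalks to a larger common dimension, with zero restriction maps and zero initial condition on the new coordinates. Use one new coordinate to extend this form to a unit vector. An orthogonal change of basis, depending only on $x_v$, sends it to a common vector $w$. ∎

**Proof of Theorem 12, part 3.** A flow of radius zero is a flow of radius one, so $W_1\le W_0$. For the other inequality, we show that if all balls of radius $r\ge1$ have at most $k$ nodes, then
$$W_0(f)\le W_r(f)+4(k-1)(W_r(f)+1).\tag{6}$$

Take an optimal flow of radius $r$ and a node $v$. Put $F^+=\mathbf 1\mathbf 1^\top+\sum_uZ_{uv}$ and $F^-=f_vf_v^\top+\sum_uZ_{vu}$. Choose a closed walk $v=u_0,\dots,u_l=v$ that visits exactly the ball around $v$, with $l\le2(k-1)$. Let $E_j(x,x')$ be one if $x,x'$ agree at $u_0,\dots,u_j$, and zero otherwise.

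For $j<l$, add the entrywise product $F^+\circ E_j$ to the flow on $u_j\to u_{j+1}$, and add $F^-\circ E_j$ on the reverse edge. These matrices are positive semidefinite by the Schur product theorem. Writing $F=F^+-F^-$, the changes to (2) are as follows.

- At $u_j$ with $0<j<l$, the change is $F\circ(E_{j-1}-E_j)$. It vanishes on pairs of inputs that agree at $u_j$.
- At $u_0$, the change is $-F\circ E_0$. It cancels the original matrix $F$ on pairs that agree at $v$.
- At $u_l$, the change is $F\circ E_{l-1}$. It is positive semidefinite because the original flow has radius $r$.

Doing this for every $v$, always starting from the original flow, gives a flow of radius zero. Since $F^-(x,x)\le F^+(x,x)$, the walk for $v$ adds at most $2l\,F^+(x,x)$ to the diagonal total. The values $F^+(x,x)$ sum over $v$ to at most $n(1+W_r(f))$. This proves (6), and part 3 is the case $r=1$, $k=d_{\max}+1$. ∎

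**Proof of Corollary 13.** For $r=\operatorname{diam}(G)$, the zero flow is feasible for any labelling. So (6) gives $W_0(y)\le4(n-1)$. Theorem 12 gives $t^*(y)\le64^2(W_0(y)+1)^2=O(n^2)$.

For parity tasks, write $\chi_S(x)=\prod_{u\in S}x_u$. For each $v$, take a shortest walk $v=u_0,\dots,u_l$ through $S_v$, and put $S^j=S_v\cap\{u_j,\dots,u_l\}$. Send $\mathbf 1\mathbf 1^\top$ forwards along the walk, and send $\chi_{S^j}\chi_{S^j}^\top$ from $u_j$ back to $u_{j-1}$. The sets $S^j$ and $S^{j+1}$ differ at most in $u_j$, so their matrices coincide on pairs that agree at $u_j$. The sum over $v$ is therefore a flow of radius zero, of cost $\frac2n\sum_v\operatorname{tour}_0(v,S_v)$. This gives the upper bound.

For the lower bound, define
$$\Lambda_v=4^{-n}\sum_S\operatorname{tour}_1(v,S)\,\chi_S\chi_S^\top\succeq0 .$$
The tour length does not change when a node within distance one of $v$ is added to or removed from $S$. Hence $\Lambda_v(x,x')=0$ unless $x,x'$ agree on all such nodes. For adjacent $u,v$, the tour lengths differ by at most one, so $\Lambda_v-\Lambda_u\preceq2^{-n}I$.

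Let $f$ be an output at time $t$, with Fourier coefficients $\hat f_v(S)=\mathbb E[f_v\chi_S]$ under uniform inputs. Take an optimal flow of radius one for $f$. The trace inner product of (2) with $\Lambda_v$ is nonnegative, and $\mathbf 1^\top\Lambda_v\mathbf 1=0$. Summing over $v$ gives
$$\sum_v\sum_S\operatorname{tour}_1(v,S)\,\hat f_v(S)^2\le\sum_{u\to v}\langle\Lambda_v-\Lambda_u,Z_{uv}\rangle\le nW_1(f)\le n\sqrt t .$$
If $f$ has mean squared error at most $1/64$ from $y/4$, then $\frac1n\sum_v\hat f_v(S_v)\ge1/8$. Hence $\frac1n\sum_v\hat f_v(S_v)^2\ge1/64$, and $\sqrt t\ge\frac1{64}\min_v\operatorname{tour}_1(v,S_v)$. ∎
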